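\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\top}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\ab}{\bar\alpha}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The sharp improvement range of Haff type covariance estimators under Stein loss, and its transition at the exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haff type estimators of a possibly singular Gaussian covariance matrix depend on an exponent $\alpha$ and a constant $b$. Let $q$ and $m$ be the smaller and the larger of the sample size and the rank. For $\alpha\ge1$, we show that these estimators improve over the best multiple of the sample covariance matrix under Stein loss if and only if $(m-q+1)\,b\le m\ln(1+b)$. The same criterion is necessary and sufficient for all $\alpha\ge1/2$ once $m$ exceeds an absolute constant, and $1/2$ cannot be lowered. For each $\alpha\in(0,1/2)$, we find the first order asymptotics of the largest possible $b$, uniformly in $q$.
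\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a $p\times n$ data matrix is generated as $\bm X=\bm B\bm Z$, where the $r\times n$ matrix $\bm Z$ has independent standard normal entries and $\bm B$ is an unknown $p\times r$ matrix of known rank $r$. The target is $\bm\Sigma=\bm B\bm B^\T$. We write
\[
q=\min(n,r),\qquad m=\max(n,r),\qquad d=m-q+1,
\]
and assume that $q\ge2$. No ordering of $n$ with respect to $r$ or $p$ is imposed. Almost surely, $\bm S=\bm X\bm X^\T=\bm H\bm L\bm H^\T$, where $\bm H$ has $q$ orthonormal columns and $\bm L=\diag(l_1,\dots,l_q)$ with $l_1>\dots>l_q>0$. Estimators of rank $q$ are compared through the Stein risk
\begin{equation}\label{risk}
R(\hat{\bm\Sigma},\bm\Sigma)=E\big[\tr(\bm\Sigma^+\hat{\bm\Sigma})-\ln|\Lambda(\bm\Sigma^+\hat{\bm\Sigma})|-q\big].
\end{equation}
Here $\bm\Sigma^+$ is the Moore--Penrose inverse and $|\Lambda(\cdot)|$ is the product of the $q$ positive eigenvalues.

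The best multiple of $\bm S$ is $\bm S/m$. The Haff type estimators inflate its small eigenvalues:
\begin{equation}\label{haff}
\hat{\bm\Sigma}_{\alpha,b}=\frac1m\,\bm H\bm L\,\diag(1+bw_1,\dots,1+bw_q)\,\bm H^\T,\qquad w_i=\frac{l_i^{-\alpha}}{\tr(\bm L^{-\alpha})},
\end{equation}
with $\alpha,b>0$. We say that $\hat{\bm\Sigma}_{\alpha,b}$ \emph{improves over} $\bm S/m$ if its risk is at most that of $\bm S/m$ for every $\bm\Sigma$ of rank $r$.

Haff (1980) introduced the case $\alpha=1$ for invertible $\bm S$ and gave a sufficient condition for improvement. Sugiura and Fujimoto (1982) compared risks in that setting through large sample expansions. For singular models and other losses, see Konno (2009), Ch\'etelat and Wells (2016) and Haddouche, Fourdrinier and Mezoued (2020). The unified treatment of \eqref{risk} is due to Tsukuma (2016). The closest result to ours, and the strongest we know of for the class \eqref{haff}, is that of Haddouche and Lu (2021), who proved improvement when
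\begin{equation}\label{HL}
\alpha\ge1\qquad\text{and}\qquad 0<b\le b_o=\frac{2(q-1)}{d}.
\end{equation}

We look for conditions that are both necessary and sufficient, and we allow every $\alpha>0$. Let $b_*$ be the positive root of
\begin{equation}\label{bstar}
m\ln(1+b)=d\,b .
\end{equation}
It always exceeds $b_o$. The improvement range turns out to be exactly $(0,b_*]$ for all $\alpha\ge1$ in every dimension, and for all $\alpha\ge1/2$ outside a fixed finite set of pairs $(n,r)$. Below $1/2$ the answer changes. For example, when $n=r\to\infty$, the largest possible $b$ is equivalent to $n\ln n$ if $\alpha\ge1/2$, and to $c_\alpha n$, with an explicit constant $c_\alpha$, if $\alpha<1/2$. In the same setting, \eqref{HL} gives $2(n-1)$ for $\alpha\ge1$ and nothing for $\alpha<1$.

The usual method, which bounds an unbiased estimate of the risk difference pointwise, cannot reach this transition. For $n=r$ large, $b=b_*$ and $\alpha<1$ fixed, that estimate takes positive values. We control its expectation by writing the deterministic equivalent of an arbitrary population as a mixture of isotropic ones.

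Section \ref{sec:main} contains the statements and their proofs. Section \ref{sec:num} evaluates the new bounds in some examples.

\section{Main results}\label{sec:main}

Our starting point is the following form of the Stein--Haff identity.

\begin{proposition}[Tsukuma, 2016; Lemma 2.4 of the arXiv version]\label{prop:T}
Let $\phi_1,\dots,\phi_q$ be smooth positive functions of $\bm L$ such that $\phi_i$, $1/\phi_i$ and $l_i\,\partial\phi_i/\partial l_i$ are bounded. Up to an additive constant depending only on $(n,r)$, the risk of $m^{-1}\bm H\bm L\diag(\phi_1,\dots,\phi_q)\bm H^\T$ is
\[
E\sum_{i=1}^q\Big\{\frac1m\Big(d\,\phi_i+2l_i\frac{\partial\phi_i}{\partial l_i}+\sum_{j\ne i}\frac{l_i\phi_i-l_j\phi_j}{l_i-l_j}\Big)-\ln\phi_i\Big\}.
\]
\end{proposition}

Since $l_i\,\partial w_i/\partial l_i=-\alpha w_i(1-w_i)$, the risk difference $\Delta=R(\hat{\bm\Sigma}_{\alpha,b},\bm\Sigma)-R(\bm S/m,\bm\Sigma)$ equals $E(D)$, where
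\begin{equation}\label{D}
D=\frac bm\,G-\sum_i\ln(1+bw_i),\qquad G=d-2\alpha\Big(1-\sum_iw_i^2\Big)+P,\qquad P=\sum_{i\ne j}\frac{l_iw_i-l_jw_j}{l_i-l_j}.
\end{equation}
Sums over $i\ne j$ run over ordered pairs. As a function of $b$, $\Delta$ is continuous, strictly convex and zero at $0$. There is therefore a number $\beta_\alpha=\beta_\alpha(n,r)$ such that
\[
\hat{\bm\Sigma}_{\alpha,b}\ \text{improves over}\ \bm S/m\quad\Longleftrightarrow\quad 0<b\le\beta_\alpha ,
\]
and $\Delta<0$ for every $\bm\Sigma$ when $0<b<\beta_\alpha$. The problem is to find $\beta_\alpha$.

Put $\ab=\min(\alpha,1/2)$, $\omega(x)=x-\ln(1+x)$ and
\[
D_\infty(b)=\frac{d\,b}{m}-\ln(1+b)=\omega(b)-\frac{(q-1)b}{m},\qquad
D_0(b)=q\,\omega\Big(\frac bq\Big)-\frac{\ab(q-1)(q+2)\,b}{qm}.
\]
Each of these strictly convex functions has one positive root, and is negative between $0$ and that root. The root of $D_\infty$ is $b_*$. We call $b_\alpha$ the root of $D_0$. The first result holds in every dimension.

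\begin{proposition}\label{prop:finite}
For every $\alpha>0$,
\begin{equation}\label{sandwich}
\min(b_*,b_\alpha)\le\beta_\alpha\le b_* .
\end{equation}
If $\alpha\ge1/2$, then $\beta_\alpha>b_o$. Moreover, $\beta_\alpha=b_*$ under each of the following conditions:
\begin{enumerate}
\item[(a)] $\alpha\ge1$;
\item[(b)] $\alpha\ge1/2$ and $2d\ge\ln(2m+1)$;
\item[(c)] $\ab\ge\max\{3/q,\ 2(\ln q)/d\}$.
\end{enumerate}
\end{proposition}

The lower bound rests on an interpolation between equal weights and a single unit weight.

\begin{lemma}\label{lem:interp}
Let $k\ge2$ and let $w_1,\dots,w_k>0$ have sum $1$. Put $Q=\sum_{i\ne j}w_iw_j/(w_i+w_j)$ and $\theta=2Q/(k-1)$. Then $0<\theta\le1$, $\ 1-\sum_iw_i^2\ge\theta(k-1)/k$ and, for $b\ge0$,
\[
\sum_i\ln(1+bw_i)\ge\theta\,k\ln(1+b/k)+(1-\theta)\ln(1+b).
\]
\end{lemma}

\begin{proof}
We have $\sum_{i<j}(w_i-w_j)^2/(w_i+w_j)=(k-1)(1-\theta)$. This sum is at least $\sum_{i<j}(w_i-w_j)^2=k\sum_iw_i^2-1\ge0$, which gives the first two claims. For $s\ge0$, $(1+sw_i)(1+sw_j)\ge(1+s)(w_i+w_j)$. Hence
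\[
k-(k+s)\sum_i\frac{w_i}{1+sw_i}=\sum_i\frac{1-kw_i}{1+sw_i}=\sum_{i<j}\frac{s(w_i-w_j)^2}{(1+sw_i)(1+sw_j)}\le\frac{s(k-1)(1-\theta)}{1+s}.
\]
Equivalently, $\sum_iw_i/(1+sw_i)\ge\theta k/(k+s)+(1-\theta)/(1+s)$. Integrate over $0\le s\le b$.
\end{proof}

The law of $\bm L$ depends only on $n$ and the positive eigenvalues $\sigma_1\ge\dots\ge\sigma_r$ of $\bm\Sigma$. In the proofs we therefore take $p=r$, $\bm\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ and $\bm X=\bm\Sigma^{1/2}\bm Z$. Let $\bm Z_i$ consist of the first $i$ rows of $\bm Z$, let $U_i=\tr\{(\bm Z_i\bm Z_i^\T)^{-1}\}$, and let $\|\cdot\|$ be the Frobenius norm. The min--max principle gives
\begin{equation}\label{minmax}
\sigma_i/U_i\le l_i\le\sigma_i\|\bm Z\|^2,\qquad i=1,\dots,q.
\end{equation}
From now on, $Q$ and $\theta$ refer to the weights in \eqref{haff}.

\begin{proof}[Proof of Proposition \ref{prop:finite}]
For $i<j$ and $x=l_j/l_i=e^{-2t}$, a direct computation gives
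\begin{equation}\label{pair}
\frac{l_iw_i-l_jw_j}{l_i-l_j}=w_j\,\frac{x^\alpha-x}{1-x}=\frac{w_iw_j}{w_i+w_j}\Big(1+\frac{\sinh((1-2\alpha)t)}{\sinh t}\Big).
\end{equation}
Thus $P\le0$ if $\alpha\ge1$. Since $\sinh(ct)\le c\sinh t$ for $0\le c\le1$, we also have, for all $\alpha>0$,
\begin{equation}\label{PQ}
P\le2(1-\ab)\,Q .
\end{equation}
We record that
\begin{equation}\label{DV}
D\le D_\infty(b)+\frac bm P-V,\qquad\text{where}\quad V=\sum_i\ln(1+bw_i)-\ln(1+b)\ge0 .
\end{equation}

First, we prove the upper bound, using infinitely dispersed population eigenvalues as in Takemura and Sheena (2005). Let $\sigma_1=\dots=\sigma_{q-1}\to\infty$ and $\sigma_q=\dots=\sigma_r=1$. By \eqref{minmax}, $l_q/l_{q-1}\to0$ almost surely, so $w_q\to1$. The function $(x^\alpha-x)/(1-x)$ is bounded on $(0,1)$ and tends to $0$ at $0$. By \eqref{pair}, $D$ is bounded and $P\to0$. Hence $\Delta\to D_\infty(b)$, which is positive for $b>b_*$. Thus $\beta_\alpha\le b_*$. Together with \eqref{DV}, this also settles (a).

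Secondly, \eqref{PQ} and Lemma \ref{lem:interp} give
\[
G\le d+\theta(q-1)\Big(1-\ab-\frac{2\ab}q\Big)=(1-\theta)\,d+\theta\Big(m-\frac{\ab(q-1)(q+2)}{q}\Big).
\]
The last inequality of Lemma \ref{lem:interp} then yields $D\le\theta D_0(b)+(1-\theta)D_\infty(b)$. This proves \eqref{sandwich}.

It remains to compare the roots. We use $2x/(2+x)<\ln(1+x)\le x/\sqrt{1+x}$ for $x>0$, and $(q-1)(q+2)\ge q^2$. These inequalities give $D_\infty(b_o)<0$, $\ d/m\le(1+b_*)^{-1/2}$ and $D_0(b)\le b\{b/(2q+b)-\ab q/m\}$. Consequently
\begin{equation}\label{roots}
b_o<b_*\le\frac{m^2}{d^2}-1,\qquad b_\alpha\ge\frac{2\ab q^2}{m-\ab q}.
\end{equation}
For $\alpha\ge1/2$ we get $b_\alpha\ge2q^2/(q+2d-2)\ge2q/d>b_o$, so $\beta_\alpha>b_o$.

Under (b), $D_\infty(2m)\ge0$, so $\omega(b_*)=(q-1)b_*/m\le2(q-1)$. Now $\omega(2.14)<1$. Also $\omega(2.14\,q)\ge2(q-1)$, because $e^{2+0.14q}\ge e^{2.9}(0.1+0.14q)\ge1+2.14\,q$. In particular $b_*\le2.14\,q$. The ratio $\omega(b/q)/\omega(b)$ increases with $b$, since both terms vanish at $0$ and the ratio of their derivatives, $(1+b)/\{q(q+b)\}$, increases. Therefore
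\[
\frac{\omega(b_*/q)}{\omega(b_*)}\le\frac1{2(q-1)}\le\frac{q+2}{2q^2}.
\]
This says that $D_0(b_*)\le0$, that is, $b_*\le b_\alpha$.

Finally, assume (c). If $d\ge q$, then $m\le2d$, and \eqref{roots} gives $b_*\le6q/m\le2\ab q^2/m\le b_\alpha$. If $d<q$, then $m\le2q$, so $b_\alpha\ge\ab q$ and $D_\infty(\ab q)\ge\ab d/2-\ln q\ge0$. Again $b_*\le b_\alpha$.
\end{proof}

For $\alpha\ge1$, the proof also gives the exact worst case $\sup_{\bm\Sigma}\Delta=D_\infty(b)$, which is smallest at $b=b_o/2$.

Conditions (b) and (c) leave out nearly square problems. To treat them, let $\mu(dx)=(2\pi)^{-1}\sqrt{(4-x)/x}\,dx$ be the Marchenko--Pastur law on $(0,4)$. For $0<\alpha<1/2$, put $\mu_\alpha=\int x^{-\alpha}\mu(dx)<\infty$, and let $c_\alpha$ be the positive solution $c$ of
\begin{equation}\label{calpha}
\int\ln\Big(1+\frac{c\,x^{-\alpha}}{\mu_\alpha}\Big)\mu(dx)=\frac{2-4\alpha}{2-\alpha}\,c .
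\end{equation}
It exists and is unique, since the left side is strictly concave, has slope $1$ at $0$ and is $o(c)$ at infinity. Our main result is the following.

\begin{proposition}\label{prop:main}
\leavevmode
\begin{enumerate}
\item[(i)] There is an absolute constant $m_0$ such that, for all $m\ge m_0$, $2\le q\le m$ and $\alpha\ge1/2$, the estimator $\hat{\bm\Sigma}_{\alpha,b}$ improves over $\bm S/m$ if and only if $0<b\le b_*$.
\item[(ii)] Fix $0<\alpha<1/2$. As $m\to\infty$, uniformly in $2\le q\le m$,
\[
\beta_\alpha\sim\min\{\,b_*,\ (q+2)\,\alpha\,b_*,\ c_\alpha m\,\}.
\]
\end{enumerate}
In particular, $\beta_\alpha=b_*$ for all but finitely many pairs $(n,r)$ if and only if $\alpha\ge1/2$.
\end{proposition}

We do not compute $m_0$. For $1/2\le\alpha<1$, the finitely many pairs with $m<m_0$ and $2d<\ln(2m+1)$ are covered only by \eqref{sandwich}, and we leave open whether $\beta_\alpha=b_*$ for all of them.

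The proof needs four lemmas. The first expresses both $P$ and $V$ through a single function. For $0<\alpha<1$, put
\[
s_\alpha=\frac{\sin\pi\alpha}{\pi\alpha},\qquad \varphi_\alpha(x)=\frac1{\pi\alpha}\arg\Big(1+\frac{x\,e^{\mathrm i\pi\alpha}}{s_\alpha}\Big),\qquad \Phi_\alpha(x)=\int_0^x\varphi_\alpha(u)\,\frac{du}u .
\]

\begin{lemma}\label{lem:rep}
The function $\Phi_\alpha(x)$ increases in $x$ and in $\alpha$, and $\Phi_\alpha(x)\ge\ln(1+x)$. It is concave in $x$ when $\alpha\le1/2$. Let $F$ be a measure on $(0,\infty)$ of finite mass $M>0$, let $N_F(z)=\int z(z+x)^{-1}F(dx)$, and put $y_F(t)=s_\alpha\{N_F^{-1}(t)\}^{-\alpha}$ for $0<t<M$. Then, for $\gamma>0$,
\begin{gather*}
\int x^{-\alpha}F(dx)=\int_0^My_F(t)\,dt,\qquad
\iint\frac{x^{1-\alpha}-u^{1-\alpha}}{x-u}F(dx)F(du)=\int_0^M2t\,y_F(t)\,dt,\\
\int\ln(1+\gamma x^{-\alpha})F(dx)=\int_0^M\Phi_\alpha(\gamma\,y_F(t))\,dt,
\end{gather*}
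where the difference quotient is extended to the diagonal by continuity.
\end{lemma}

\begin{proof}
The function $\varphi=\varphi_\alpha(x)$ increases from $0$ to $1$, and its inverse is given by
\[
\frac1x=\pi\alpha\{\cot(\pi\alpha\varphi)-\cot(\pi\alpha)\}=\frac1\varphi-1+\sum_{k\ge1}e_k\,\alpha^{2k}(1-\varphi^{2k-1}),
\]
with $e_k=2\sum_{j\ge1}j^{-2k}>0$. Hence $\varphi_\alpha(x)$ increases in $\alpha$ and exceeds $x/(1+x)$. If $\alpha\le1/2$, then $\Phi_\alpha'(x)=\pi\alpha\varphi\cot(\pi\alpha\varphi)-\pi\alpha\varphi\cot(\pi\alpha)$ decreases in $\varphi$, which gives concavity.

Cauchy's formula on the plane slit along $(-\infty,0]$ gives the classical Stieltjes representations
\[
x^{-\alpha}=\alpha s_\alpha\int_0^\infty\frac{z^{-\alpha}}{z+x}\,dz,\qquad
\ln(1+\gamma x^{-\alpha})=\alpha\int_0^\infty\frac{\varphi_\alpha(\gamma s_\alpha z^{-\alpha})}{z+x}\,dz .
\]
By the first, the difference quotient equals $\alpha s_\alpha\int_0^\infty z^{1-\alpha}(z+x)^{-1}(z+u)^{-1}dz$. The three left sides in the lemma are therefore
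\[
\alpha s_\alpha\int_0^\infty\frac{N_F(z)}{z^{1+\alpha}}\,dz,\qquad \alpha s_\alpha\int_0^\infty\frac{N_F(z)^2}{z^{1+\alpha}}\,dz,\qquad \alpha\int_0^\infty N_F(z)\,\varphi_\alpha(\gamma s_\alpha z^{-\alpha})\,\frac{dz}z .
\]
Write $N_F(z)^k=\int_0^Mkt^{k-1}\mathbf 1\{z>N_F^{-1}(t)\}\,dt$ for $k=1,2$, and apply Tonelli's theorem.
\end{proof}

For $F=\mu$ we have $N_\mu(z)=(\sqrt{z^2+4z}-z)/2$ and $N_\mu^{-1}(\eta)=\eta^2/(1-\eta)$. Thus
\[
y_\mu=s_\alpha g_\alpha,\qquad\text{where}\quad g_\alpha(\eta)=\eta^{-2\alpha}(1-\eta)_+^{\alpha}.
\]
Put $T_\alpha=\int_0^1g_\alpha$. We shall need the inequality
\begin{equation}\label{MP}
\int_0^1\Phi_\alpha(\tau g_\alpha(\eta))\,d\eta>\tau\int_0^12\eta\,g_\alpha(\eta)\,d\eta
\qquad\text{if}\quad
\begin{cases}\alpha<1/2\text{ and }0<\tau<c_\alpha/T_\alpha,\text{ or}\\ \alpha=1/2\text{ and }\tau=1.\end{cases}
\end{equation}
For $\alpha<1/2$, $g_\alpha/T_\alpha$ is a beta density with mean $(1-2\alpha)/(2-\alpha)$, and $\mu_\alpha=s_\alpha T_\alpha$. The two sides of \eqref{MP} are then those of \eqref{calpha} at $c=\tau T_\alpha<c_\alpha$, so \eqref{MP} holds. For $\alpha=1/2$, note that the image of $\mu$ under $x\mapsto\sqrt x$ has density $f(s)=\pi^{-1}\sqrt{4-s^2}<2/\pi$ on $(0,2)$. As $1/(s+u)$ decreases in $u$,
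\[
\int_0^2\frac{f(u)}{s+u}\,du<\frac2\pi\int_0^{\pi/2}\frac{du}{s+u}=\frac2\pi\ln\Big(1+\frac{\pi}{2s}\Big).
\]
Integrate against $f(s)\,ds$ and apply Lemma \ref{lem:rep} with $\gamma=\pi/2=1/s_{1/2}$. This gives \eqref{MP}.

Next consider an arbitrary population. For $z>0$, put $N(z)=\sum_{i=1}^qz/(z+l_i)$, and let $\nu(z)$ be the positive solution of the Marchenko--Pastur equation
\[
\nu=\sum_{j=1}^q\frac{z}{z+\nu\sigma_j}.
\]
With $v=z/\nu$, we have $\nu=\sum_jv/(v+\sigma_j)$ and $z=v\nu$. Hence $\nu$ is an increasing bijection from $(0,\infty)$ onto $(0,q)$. The next lemma reduces every population to isotropic ones. Its conclusion is a representation of the kind studied by Williamson (1956) for multiply monotone functions.

\begin{lemma}\label{lem:mix}
For $0<\alpha<1$ there is a finite positive measure $\rho$ on $(0,q]$ such that
\[
\{\nu^{-1}(t)\}^{-\alpha}=\int t^{-2\alpha}(\kappa-t)_+^\alpha\,\rho(d\kappa),\qquad 0<t<q .
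\]
\end{lemma}

\begin{proof}
Let $t=\sum_jv/(v+\sigma_j)$ and $\psi=\sum_j1/(v+\sigma_j)$, so that $\nu^{-1}(t)=t^2/\psi$. Regard $x=q-t$ as a function $x=h(\psi)$, with inverse $\psi=f(x)$. Then $h(0+)=0$ and
\[
h'(\psi)=\frac{\sum_j\sigma_j(v+\sigma_j)^{-2}}{\sum_j(v+\sigma_j)^{-2}}\in[\sigma_q,\sigma_1].
\]
The derivative of this weighted mean with respect to $v$ is the weighted covariance of $\sigma_j$ and $-2/(v+\sigma_j)$, which is nonnegative. Since $\psi$ decreases in $v$, $h'$ is nonincreasing. For $0<x<q$, define
\[
\Pi(x)=s_\alpha\int_0^x(x-u)^{-\alpha}\,d\{f(u)^\alpha\}
=s_\alpha\int_0^1\Big(\int_s^1h'(\eta f(x))\,d\eta\Big)^{-\alpha}d(s^\alpha).
\]
The second expression comes from the substitution $u=h(sf(x))$. It shows that $\Pi$ is positive, bounded and nondecreasing. Extend $\Pi$ by $0$ to the negative axis, so that $d\Pi$ has an atom at $0$. By Tonelli's theorem and the beta integral $B(\alpha,1-\alpha)=1/(\alpha s_\alpha)$,
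\[
\int_{[0,q)}(x-u)_+^\alpha\,d\Pi(u)=\alpha\int_0^x(x-u)^{\alpha-1}\Pi(u)\,du=f(x)^\alpha=\psi^\alpha .
\]
Take for $\rho$ the image of $d\Pi$ under $u\mapsto q-u$.
\end{proof}

We also need $N$ to be close to $\nu$, whatever $\bm\Sigma$. For related approximations, see Cheng and Montanari (2024). The version below is proved by standard means: Gaussian integration by parts, as in Pastur and Shcherbina (2011), and a moment recursion in the spirit of Chatterjee (2007).

\begin{lemma}\label{lem:conc}
If $q$ exceeds an absolute constant, then, for every $\bm\Sigma$,
\[
\Pr\Big(\sup_{z>0}|N(z)-\nu(z)|>9\ln q+d\Big)\le q^{-\ln q}.
\]
\end{lemma}

\begin{proof}
Let $\bm X_0$ be the upper left $q\times q$ block of $\bm X$. Put $\bm W=z(z\bm I_q+\bm X_0\bm X_0^\T)^{-1}$ and $N_0=\tr\bm W$. The $q\times q$ Gram matrix of $\bm X$ exceeds the corresponding Gram matrix of $\bm X_0$ by a positive semidefinite matrix of rank at most $d-1$. Hence $|N-N_0|\le d-1$.

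Fix $z$, and let $\partial_{jk}$ denote differentiation with respect to the entry $X_{jk}$ of $\bm X_0$. Using $\bm W\bm X_0\bm X_0^\T=z(\bm I_q-\bm W)$, we find
\[
\sum_k\partial_{jk}(\bm W\bm X_0)_{jk}=N_0W_{jj}-(\bm W-\bm W^2)_{jj},\qquad
\sum_k(\bm W\bm X_0)_{jk}\,\partial_{jk}N_0=-2(\bm W^2-\bm W^3)_{jj}.
\]
Also $z(1-W_{jj})=\sum_kX_{jk}(\bm W\bm X_0)_{jk}$. For a smooth function $f=f(N_0)$, integration by parts thus gives
\[
E\big[f\,\{(z+\sigma_jN_0)W_{jj}-z\}\big]=\sigma_j\,E\big[f\,(\bm W-\bm W^2)_{jj}+2f'\,(\bm W^2-\bm W^3)_{jj}\big].
\]
Take $f=h(N_0)/(z+\sigma_jN_0)$, with $h$ a polynomial. Then $\sigma_j|f|\le|h|/N_0$ and $\sigma_j|f'|\le|h'|/N_0+|h|/N_0^2$. The matrices $\bm W-\bm W^2$ and $\bm W^2-\bm W^3$ are positive semidefinite, with traces at most $N_0$ and $\min(N_0,N_0^2)$ respectively. Summing over $j$, we obtain
\[
E[h(N_0)\Gamma(N_0)]\le E\big[3|h(N_0)|+2|h'(N_0)|\big],\qquad\text{where}\quad\Gamma(x)=x-\sum_{j=1}^q\frac z{z+\sigma_jx}.
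\]
We have $\Gamma(\nu)=0$ and $\Gamma'\ge1$. With $h(x)=(x-\nu)^{2k-1}$, H\"older's inequality shows that $M=\{E(N_0-\nu)^{2k}\}^{1/(2k)}$ satisfies $M^2\le3M+4k$. Thus $M\le3+2\sqrt k$.

Take $k=\lceil\ln^2q\rceil$. For large $q$, Markov's inequality gives $\Pr(|N_0-\nu|>9\ln q)\le3^{-2k}\le q^{-2\ln q}$. Apply this at the points $z$ where $\nu(z)=1,\dots,q-1$. Since $N_0$ and $\nu$ both increase from $0$ to $q$, it follows that $\sup_z|N_0-\nu|\le9\ln q+1$ outside an event of probability at most $q^{-\ln q}$.
\end{proof}

\begin{lemma}\label{lem:square}
Fix $A>0$ and suppose that $d\le A\ln q$. Consider the two cases
\begin{enumerate}
\item[(I)] $1/2\le\alpha<1$ and $b=b_*$;
\item[(II)] $\alpha\in(0,1/2)$ and $c\in(0,c_\alpha)$ are fixed, and $b=\min(b_*,cm)$.
\end{enumerate}
Then $\Delta<0$ for every $\bm\Sigma$ as soon as $q\ge q_0$. Here $q_0$ depends only on $A$ in case (I), and only on $(A,\alpha,c)$ in case (II).
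\end{lemma}

\begin{proof}
Throughout, $q$ is large, and all constants and $o(1)$ terms are uniform in $\bm\Sigma$ and $d$. In case (I) they are also uniform in $\alpha$. Put $\lambda=b/m$. By \eqref{bstar}, \eqref{roots} and $m\le qd$,
\begin{equation}\label{size}
\frac{b_*}m=\frac{\ln(1+b_*)}d\le\frac{2\ln q}d .
\end{equation}
Since also $b_*>b_o$ and $m\sim q$, we have $b=q^{1+o(1)}$. As $b\le b_*$, it follows that $\lambda\le\ln(1+b)=(1+o(1))\ln q$. By \eqref{DV}, $D\le\lambda P-V$.

\medskip\noindent\emph{Step 1: samples with $V\le q^{1/4}$.}
Let $I=\{i:bw_i>\ab\}$, $k=|I|$ and $u=\sum_{i\notin I}w_i$. For $i\notin I$ we have $\ln(1+bw_i)\ge(1-\ab/2)\,bw_i$. Since $\sum_i\ln(1+bw_i)\le2q^{1/4}$, we get $k=O(q^{1/4})$ and $u=o(1)$. In particular, $k\ge1$. Let $Q_I$ be the part of the sum $Q$ with both indices in $I$. Bound $w_iw_j/(w_i+w_j)$ by the smaller weight when exactly one index is in $I$, and by $(w_i+w_j)/4$ when neither is. This gives $Q\le Q_I+(2k+q/2)u$. By \eqref{PQ},
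\[
\lambda P\le2(1-\ab)\lambda\,Q_I+(1-\ab+o(1))\,bu .
\]
Put $b'=b(1-u)$ and apply Lemma \ref{lem:interp} to the weights $w_i/(1-u)$, $i\in I$. Since $\ln(1+b')\le\ln(1+b'/k)+k-1$, we obtain
\[
\sum_{i\in I}\ln(1+bw_i)-\ln(1+b')\ge2Q_I\{\ln(1+b'/k)-1\},
\]
which is also true for $k=1$. As $\ln(1+b)-\ln(1+b')\le2u$, it follows that
\[
V\ge(3/2-o(1))\,Q_I\ln q+(1-\ab/2-o(1))\,bu .
\]
In both cases $2(1-\ab)\lambda\le(1+o(1))\ln q$, because $\ab=1/2$ in (I) and $\lambda\le c$ in (II). Moreover, $1-\ab/2>2/3$ and $(1-\ab/2)^2>1-\ab$. Hence $\lambda P\le(1-\ab/2)V$.

\medskip\noindent\emph{Step 2: an inequality for isotropic profiles.}
Put $\delta=\ln^2q$ and $\Phi=\Phi_{\ab}$, which is concave. For $\delta<\kappa\le q$, let $f_\kappa$ be the probability density on $(\delta,\kappa)$ proportional to $t^{-2\alpha}(\kappa-t)^\alpha$. We claim that, for some constant $\varepsilon\in(0,1)$,
\begin{equation}\label{profile}
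\int\Phi(bf_\kappa(t))\,dt\ge(1+\varepsilon)\,\lambda\int2t\,f_\kappa(t)\,dt\qquad\text{whenever } q^{1/6}\le\kappa\le q .
\end{equation}
Put $\eta_0=\delta/\kappa$, $\xi=m/\kappa\ge1$ and $\tau=\lambda/\int_{\eta_0}^1g_\alpha$. After the substitution $t=\kappa\eta$, the claim reads
\[
J:=\frac{\int_{\eta_0}^1\tau^{-1}\Phi(\xi\tau g_\alpha(\eta))\,d\eta}{\int_{\eta_0}^12\eta\,g_\alpha(\eta)\,d\eta}\ge1+\varepsilon .
\]
It suffices to show that every sequence of allowed parameters with $q\to\infty$ has a subsequence along which $\liminf J>1$. Note that $\eta_0\to0$. Note also that $\tau^{-1}\Phi(\xi\tau x)$ increases in $\xi$ and decreases in $\tau$.

In case (II), $\limsup\tau\le c/T_\alpha<c_\alpha/T_\alpha$, so Fatou's lemma and \eqref{MP} give $\liminf J>1$. In case (I), we may assume that $\alpha\to\alpha_0\in[1/2,1]$, and that $\xi$ is bounded or tends to infinity.

Suppose that $\alpha_0=1/2$. The denominator of $J$ tends to $\int_0^12\eta g_{1/2}(\eta)\,d\eta=4/3$. Since $g_\alpha(\eta)\ge1/\eta-1$, we have
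\[
\tau\le\frac{\lambda}{\ln(1/\eta_0)-1}\le(1+o(1))\frac{\ln q}{\ln\kappa}\le7 .
\]
If $\xi\to\infty$, then $J\to\infty$ by Fatou's lemma. If $\xi$ is bounded, then $\limsup\tau\le1$, and Fatou's lemma and \eqref{MP} give $\liminf J>1$.

Suppose that $\gamma=\alpha_0-1/2>0$. Eventually $\int_x^1g_\alpha\ge\int_x^{2x}g_\alpha\ge x^{-\gamma}/8$ for all $x\le1/4$. Put $\eta_1=\exp(-\sqrt{\ln q})$. Then eventually $\eta_0\le\eta_1$ and $\tau\le8\lambda\eta_0^\gamma\le\eta_1^2$. As $g_\alpha(\eta)\le\eta^{-2}$, we have $\tau g_\alpha\le1$ on $[\eta_1,1]$, and the denominator of $J$ is at most $2\ln q$. Since $\Phi(x)\ge x/2$ on $[0,1]$, we get $J\ge\eta_1^{-\gamma}/(32\ln q)\to\infty$. This proves \eqref{profile}.

\medskip\noindent\emph{Step 3: samples in the event $\mathcal E=\{\sup_z|N(z)-\nu(z)|\le\delta\}$.}
For $0<t<q$, put
\[
y(t)=\frac{s_\alpha\{N^{-1}(t)\}^{-\alpha}}{\tr(\bm L^{-\alpha})},\qquad Y(t)=\frac{s_\alpha\{\nu^{-1}(t)\}^{-\alpha}}{\tr(\bm L^{-\alpha})},
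\]
and let both functions vanish for $t\ge q$. Lemma \ref{lem:rep}, applied to the counting measure of $l_1,\dots,l_q$, gives
\[
\int_0^qy=1,\qquad P\le\int_0^q2t\,y(t)\,dt,\qquad V+\ln(1+b)\ge\int_0^q\Phi(by).
\]
On $\mathcal E$, we have $y(t)\ge Y(t+\delta)$ for $t>0$ and $y(t)\le Y(t-\delta)$ for $t>\delta$. Using $t\le2\delta+(t-2\delta)_+$ for the middle inequality, we deduce that
\begin{equation}\label{shift}
\int_\delta^qY\le1,\qquad P\le4\delta+\int_\delta^q2t\,Y(t)\,dt,\qquad V+\ln(1+b)\ge\int_\delta^q\Phi(bY).
\end{equation}
By Lemma \ref{lem:mix}, $Y=\int f_\kappa\,\rho'(d\kappa)$ on $(\delta,q)$ for some positive measure $\rho'$ on $(\delta,q]$. Its mass is at most $1$ by \eqref{shift}. As $\Phi$ is concave and $\Phi(0)=0$, we have $\Phi(bY)\ge\int\Phi(bf_\kappa)\,\rho'(d\kappa)$. Use \eqref{profile} for $\kappa\ge q^{1/6}$, and $\int2tf_\kappa(t)\,dt\le2q^{1/6}$ for smaller $\kappa$. With \eqref{shift}, this yields
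\[
(1+\varepsilon)\lambda P\le V+\ln(1+b)+8\lambda\delta+4\lambda q^{1/6}\le V+q^{1/5}.
\]

\medskip\noindent\emph{Step 4: the remaining samples.}
Let $\mathcal B=\mathcal E^c\cap\{V>q^{1/4}\}$. By Steps 1 and 3, there is a constant $\varepsilon'\in(0,1)$ such that $\lambda P\le(1-\varepsilon')V$ outside $\mathcal B$. Moreover, $\lambda P\le2\lambda Q\le q^2$ for every sample. Hence
\begin{equation}\label{final}
\Delta\le-\varepsilon'E(V)+q^2\Pr(\mathcal B).
\end{equation}
Since $E(V)$ can be arbitrarily small, we compare both terms with $\varrho=\sigma_q/\sigma_{q-1}$. Recall that $U_i$ is a sum of $i$ variables, each distributed as $1/\chi^2_{n-i+1}$.

With $w=w_{q-1}\le1/2$, subadditivity of $x\mapsto\ln(1+bx)$ gives $V\ge\ln\{1+b^2w(1-w)/(1+b)\}\ge w$ for large $b$. Since $w_q\ge1/q$ and $\alpha<1$, \eqref{minmax} yields
\[
V\ge\frac{l_q}{q\,l_{q-1}}\ge\frac{\varrho}{q\,U_q\|\bm Z\|^2}.
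\]
As $\Pr(\chi^2_j\le x)\le\sqrt x$ for all $j\ge1$, we have $\Pr(U_q>q^5)\le1/q$. Also $\Pr(\|\bm Z\|^2>q^3)\le2/q$. Therefore $E(V)\ge\varrho\,q^{-9}/2$.

On the other hand, $V\le8\ln(1+b)+qb\,w_{q-8}$. So $V>q^{1/4}$ forces $w_{q-8}\ge q^{-3}$, and hence $l_q/l_{q-8}\ge q^{-3/\ab}$. By \eqref{minmax}, $l_q/l_{q-8}\le\varrho\,\|\bm Z\|^2U_{q-8}$. The $L^4$ norm of $\|\bm Z\|^2$ is at most $3q^2$. That of $U_{q-8}$ is at most $q$, since $E\{(\chi_j^2)^{-4}\}\le1$ for $j\ge9$. Markov's inequality gives $\Pr(V>q^{1/4})\le9\varrho^2q^{6+6/\ab}$. By Lemma \ref{lem:conc},
\[
\Pr(\mathcal B)\le\{\Pr(\mathcal E^c)\Pr(V>q^{1/4})\}^{1/2}\le3\varrho\,q^{\,3+3/\ab-(\ln q)/2}.
\]
Both bounds are proportional to $\varrho$. The right side of \eqref{final} is thus negative for large $q$, whatever $\bm\Sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
For (i), Proposition \ref{prop:finite} leaves only the case where $1/2\le\alpha<1$ and $2d<\ln(2m+1)$. For large $m$, this implies that $q$ is large and $d\le\ln q$. Lemma \ref{lem:square} then gives $\beta_\alpha\ge b_*$, and \eqref{sandwich} gives equality.

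For (ii), by passing to subsequences, it is enough to treat three regimes.

First, let $q$ be fixed. Since $\omega(x)\sim x^2/2$ at $0$, we have $mb_*\to2(q-1)$ and $mb_\alpha\to2\alpha(q-1)(q+2)$. In view of \eqref{sandwich}, we only need to exclude $b=c/m$ for fixed $c>2\alpha(q-1)(q+2)$. Take $\bm\Sigma=\bm I_r$. Then $l_i/m\to1$ in probability. By \eqref{pair}, the bounded variable $G-m$ tends to $-\alpha(q-1)(q+2)/q$. Since $D=(b/m)(G-m)+\sum_i\omega(bw_i)$,
\[
m^2\Delta\to\frac{c}{2q}\{c-2\alpha(q-1)(q+2)\}>0 .
\]

Secondly, let $q\to\infty$ and $d/\ln q\to\infty$. Then eventually $\beta_\alpha=b_*$, by Proposition \ref{prop:finite}(c). The bound \eqref{size}, which holds for all $q$ and $m$, shows that the minimum in (ii) is eventually $b_*$ too.

Finally, let $q\to\infty$ and $d=O(\ln q)$. By Lemma \ref{lem:square} and \eqref{sandwich}, we only need to exclude $b=cm$ for fixed $c>c_\alpha$. Take $\bm\Sigma=\bm I_r$, and let $\hat\mu$ be the empirical distribution of $l_1/m,\dots,l_q/m$. It converges weakly in probability to $\mu$ (Marchenko and Pastur, 1967), and $\int x\,d\hat\mu\to1$ in probability.

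To control $\hat\mu$ near $0$, note that here $\nu(z)\le\sqrt{qz}$. On the event $\mathcal E$ above, the $k$th smallest eigenvalue $l$ satisfies $k/2\le N(l)\le\sqrt{ql}+\delta$. Hence $l\ge k^2/(16q)$ for $k\ge4\delta$. Edelman (1988) proved that, for a $q\times q$ standard Gaussian matrix $\bm X_0$, the variable $q\lambda_{\min}(\bm X_0\bm X_0^\T)$ converges in law to an almost surely positive limit. So $l_q\ge1/(q\ln q)$ with probability tending to one. For fixed $\alpha'\in(\alpha,1/2)$ we obtain, with probability tending to one,
\[
\int x^{-\alpha'}d\hat\mu\le\frac1q\Big\{4\delta\,(qm\ln q)^{\alpha'}+\sum_{k=1}^q\Big(\frac{16qm}{k^2}\Big)^{\alpha'}\Big\}=O(1).
\]
The difference of the two losses is $c\sum_il_iw_i-\sum_i\ln(1+bw_i)$. Divided by $q$, it equals
\[
\frac{cm}q\,\frac{\int x^{1-\alpha}d\hat\mu}{\int x^{-\alpha}d\hat\mu}-\int\ln\Big(1+\frac{cm}{q}\,\frac{x^{-\alpha}}{\int u^{-\alpha}\hat\mu(du)}\Big)\hat\mu(dx).
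\]
The moment bounds allow us to pass to the limit in probability in each integral. By Lemma \ref{lem:rep} or a beta integral, $\int x^{1-\alpha}d\mu/\mu_\alpha=(2-4\alpha)/(2-\alpha)$. The limit is thus the right side of \eqref{calpha} minus its left side, which is positive as $c>c_\alpha$. The displayed quantity is at least $-\ln(1+cm/q)$ by Jensen's inequality. Fatou's lemma therefore gives $\liminf\Delta/q>0$. This proves (ii).

For $n=r\to\infty$, \eqref{bstar} gives $b_*\sim n\ln n$, whereas (ii) gives $\beta_\alpha\sim c_\alpha n$ if $\alpha<1/2$. The last assertion follows.
\end{proof}

\section{Numerical study}\label{sec:num}

By \eqref{sandwich}, $\beta_\alpha=b_*$ whenever $D_0(b_*)\le0$, that is, whenever
\[
\ab\ge\alpha_*:=\frac{q^2\,\omega(b_*/q)}{(q+2)\,\omega(b_*)}.
\]
Table \ref{tab} lists $b_o$, $b_*$ and $\alpha_*$ for the sample sizes and ranks used by Haddouche and Lu (2021), and for one square case. The entries come from \eqref{HL}, \eqref{bstar} and the formula above, and involve no simulation.

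\begin{table}[ht]
\centering
\begin{tabular}{lrrr}
$(n,r)$ & $b_o$ & $b_*$ & $\alpha_*$\\
\hline\hline
$(50,10)$ & 0.44 & 0.47 & 0.11\\
$(50,20)$ & 1.23 & 1.44 & 0.09\\
$(50,30)$, $(30,50)$ & 2.76 & 3.67 & 0.10\\
$(30,20)$ & 3.45 & 4.79 & 0.15\\
$(30,40)$ & 5.27 & 7.98 & 0.15\\
$(30,60)$ & 1.87 & 2.33 & 0.08\\
$(30,150)$ & 0.48 & 0.51 & 0.05\\
\hline
$(30,30)$ & 58 & 150.6 & $>1/2$\\
\hline
\end{tabular}
\caption{The earlier bound $b_o$, the sharp bound $b_*$, and the exponent $\alpha_*$ (rounded up).}
\label{tab}
\end{table}

In each non-square row, the improvement range is exactly $(0,b_*]$ for every $\alpha\ge0.15$. In the square row, $b_*$ is about $2.6$ times $b_o$ and is the exact endpoint for $\alpha\ge1$. The ratio $b_*/b_o$ grows like $(\ln n)/2$ when $n=r\to\infty$.

\end{document}
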